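# Compounding of Wealth on Side Chains in Proof-of-Stake Cryptocurrencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proof-of-stake (PoS) blockchain, rewards become stake, and stake elects proposers. Fanti, Kogan, Oh, Ruan, Viswanath and Wang proved that geometric rewards are the most equitable for honest parties, but observed no benefit from them against a strategic party. We show that the benefit is large once rewards also compound on the adversary's side chains. We study longest-chain PoS without checkpoints or network delay, where each chain elects proposers from its own ledger using a common beacon. Rewards follow a fixed piecewise smooth schedule and total $R$ times the initial stake, and the number of blocks tends to infinity.

When the adversary wins all ties, we find for every such schedule the exact initial stake at which deep rollbacks become possible. Geometric rewards maximize this threshold. The maximum solves $1+R=2\beta e^{1/\beta-2}$ and is asymptotic to $1/\log R$. Constant rewards give only $(2+o(1))\log R/R$, and no non-increasing schedule does better. When the adversary wins ties with probability $\gamma<1$, geometric rewards tolerate any stake below $(1-\gamma)^2/6$ for every fixed $R$, while non-increasing rewards fail at stake $20\log R/R$ once $R\ge 10^4$.

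## 1 Introduction

A PoS system chooses each block proposer with probability proportional to stake and pays her in new tokens. Rewards therefore compound, and it matters how a total reward $R$ is spread over $T$ blocks.

Fanti et al. [6] settled this question for honest parties. The *geometric* reward function, which grows the token supply by the same factor at every block, minimizes the variance of every party's final share. Their findings for strategic parties were negative. Selfish mining gains compound, and in their simulations geometric rewards did not reduce these gains.

In the model of [6], all chains follow one leader sequence, drawn from the stake on the main chain. Suppose instead that a chain is validated from its own contents, so that it elects leaders from its own ledger. Rewards then compound on side chains too. A private side chain pays every reward to the adversary, so it starts slowly and then accelerates. Meanwhile, the adversary can slow down the main chain. The reward function decides who wins this race.

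For example, take $R=1000$ times the initial stake, as in the opening example of [6]. Let $T$ be large and let the adversary win ties. Under constant rewards, $1.1\%$ of the initial stake is enough to rewrite a constant fraction of the blockchain. Under geometric rewards, no strategy can do this with $9.4\%$.

It is natural to ask how much further a better reward function could go. We make four contributions, all in the model of Section 2, with a fixed supply curve and $T\to\infty$.

1. For an adversary who wins all ties, we determine the exact security threshold of every supply curve (Theorem 1). The security proof covers all strategies.
2. We show that geometric rewards attain the largest possible threshold against this adversary (Theorem 2). Equitability and security thus have a common optimum.
3. In the same setting, constant rewards are the best non-increasing reward function, and their threshold is $(2+o(1))\log R/R$ (Theorem 3). Against a small adversary, geometric rewards can safely dispense exponentially more tokens.
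4. If the adversary loses ties with positive probability, the stake that geometric rewards tolerate is bounded below independently of $R$ (Theorem 4). Non-increasing rewards still fail at stake $O(\log R/R)$, even if the adversary never wins a tie and never signs two blocks for one slot (Theorem 5).

Section 2 gives the model. Section 3 treats adversarial tie-breaking, and Section 4 compares reward functions. Section 5 treats weaker adversaries. The longer proofs are in the appendix.

### 1.1 Related work

The evolution of stake under honest proposing has been studied further in [10, 14, 15]. Our subject is the security of the ledger itself.

The idea that a private chain can gather stake and overtake the main chain comes from the *stake-bleeding* attack of Gaži, Kiayias and Russell [9]; see also the survey [3]. Their attack collects fees by replaying honest transactions. Our attacks use the same mechanism with minted rewards alone. What we add is an exact threshold, a matching security proof, and the optimization over reward functions. We are not aware of earlier results of this kind.

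For fixed adversarial power, Dembo et al. [4] find exact thresholds by reducing all attacks to races that start at honest blocks. We use the same viewpoint. We also use the pivots of Pass and Shi [13], called Catalan slots in [11].

An adversary with fixed power $v<1/2$ who wins ties can own a fraction $v/(1-v)$ of the chain [5, 8]. The always-match urn AM-1 of [6] is the compounding version of this fact. Ferreira and Weinberg [7] prove that honest proposing maximizes the block share of a small party with fixed stake who loses ties. Theorem 4 rests on a related observation: withholding a block risks losing it.

Long-range attacks can also be countered by changing the fork-choice rule [1, 2]. We keep the longest-chain rule and vary only the rewards.

## 2 Models and Notation

### 2.1 A PoS model with side chains

There are two parties, an adversary $A$ and an honest party $H$. The initial supply is $1$, of which $A$ holds $\alpha\in(0,1)$. The block at height $n$ pays $r(n)\ge0$ to its proposer. We write $S(n)=1+\sum_{j\le n}r(j)$ and require $S(T)=1+R$, where $R>0$. Logarithms are natural, and $L=\log(1+R)$.

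A *chain* $C$ consists of the genesis block followed by $|C|\le T$ blocks with strictly increasing slot numbers. A block determines its ancestors. Genesis has slot $0$ and counts as honest. We write $C[n]$ for the prefix of length $n$. The adversary's fractional stake on $C$ is
$$v(C)=\frac{1}{S(|C|)}\Big(\alpha+\sum_{n:\ \text{block } n \text{ of } C\text{ is adversarial}}r(n)\Big).$$

A beacon emits independent uniform variables $U_1,U_2,\ldots$ in $[0,1]$. A block with slot $t$ that extends $C$ can be created by $A$ if $U_t\le v(C)$, and by $H$ otherwise. The honest party follows one *main chain*. Slot $t$ has three steps.

1. **Match.** $A$ may publish one chain of the same length as the main chain. It becomes the main chain with probability $\gamma$, by an independent coin toss.
2. **Election.** $U_t$ is revealed. If $H$ can extend the main chain, it does so.
3. **Override.** $A$ may create any number of valid blocks with slots at most $t$, on any existing chains. It may then publish a chain longer than the main chain, which becomes the main chain.

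Let $B_t$ be the main chain at the end of slot $t$, and let $h_t=|B_t|$. The run ends when the main chain has length $T$. A chain is *adopted* if it is the main chain at some moment.

### 2.2 Modeling assumptions

The actions and the parameter $\gamma$ follow [6]. The essential change is that the leader on $C$ depends on $v(C)$. Our results therefore do not contradict the simulations in [6].

We also put no limit on fork depth, and we allow $A$ to use one slot on several chains. The attack in Theorem 1 uses this last freedom, and the attack in Theorem 5 does not. There are no transfers, fees or network delays, and the beacon can be neither biased nor predicted.

### 2.3 Block reward choices

A *supply curve* is a continuous non-decreasing function $s$ on $[0,1]$ with $s(0)=1$ and $s(1)=1+R$. We require it to be continuously differentiable on each of finitely many closed intervals that cover $[0,1]$. It defines rewards for every $T$ through $S(n)=s(n/T)$. Constant and geometric rewards correspond to
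$$s_c(z)=1+Rz,\qquad s_g(z)=(1+R)^z.$$
Non-increasing reward functions, such as halving schedules, correspond to concave curves.

### 2.4 Security

The *rollback depth* $D$ of a run is the largest number of blocks of an adopted chain that are missing from a chain adopted later.

**Definition 1.** Fix $s$ and $\gamma$, and let $T\to\infty$. The curve $s$ is *secure at $\alpha$* if $\mathbb P(D>\log^5T)\to0$ uniformly over all strategies. It is *broken at $\alpha$* if, for some $c>0$, there are strategies with $\mathbb P(D\ge cT)\to1$.

## 3 Security under Adversarial Tie-Breaking

Two curves describe the race. The first is the adversary's share of the main chain when each of its blocks displaces an honest block. Let $f(p)=\min\{1,p/(1-p)\}$, and define $V=V_\alpha$ as a function of the supply $\sigma\ge1$ by
$$\frac{d}{d\sigma}\big(\sigma V\big)=f(V),\qquad V(1)=\alpha. \tag{1}$$
The solution lies in $(0,1)$ and is continuous and strictly increasing in both $\sigma$ and $\alpha$. While $V\le1/2$, it is the mean-field path of the AM-1 urn, and separation of variables gives
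$$\log\sigma=\frac1\alpha-\frac1V+\log\frac{\alpha}{V}. \tag{2}$$

The second curve is the adversary's share of a private chain that forks at height $xT$. The honest party's tokens are frozen on that chain. In terms of relative height $z$, the two curves are
$$a(z)=V(s(z)),\qquad w_x(z)=1-\big(1-a(x)\big)\frac{s(x)}{s(z)}\quad(z\ge x).$$

The side chain needs $1/w_x$ slots per block, and the main chain needs $1/(1-a)$. We therefore define the average *lag* of the side chain, and its minimum:
$$\Lambda(x,y)=\frac1{y-x}\int_x^y\Big(\frac1{w_x(z)}-\frac1{1-a(z)}\Big)dz,\qquad \Phi_s(\alpha)=\min_{0\le x\le y\le1}\Lambda(x,y). \tag{3}$$
On the diagonal we use the continuous extension $\Lambda(x,x)=1/a(x)-1/(1-a(x))$.

Both curves increase strictly with $\alpha$, so the continuous function $\Phi_s$ is strictly decreasing. It is positive for small $\alpha$, because $a(1)\to0$ as $\alpha\to0$ and $1/w_x\ge1+(1-a(1))/(1+R)$. Also $\Phi_s(1/2)\le\Lambda(0,0)=0$. Hence $\Phi_s$ has a unique zero, which we call $\beta(s)$.

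**Theorem 1.** *Let $s$ be a supply curve.*

1. *If $\alpha<\beta(s)$, then $s$ is secure at $\alpha$ for every $\gamma$.*
2. *If $\alpha>\beta(s)$ and $\gamma=1$, then $s$ is broken at $\alpha$.*

(Proof in Appendices B and C.)

The designer's problem is now to maximize $\beta(s)$, and it has a closed-form solution.

**Theorem 2.** *For $R>0$, let $\beta^*(R)$ be the unique solution in $(0,1/2)$ of*
$$1+R=2\beta\,e^{1/\beta-2}.$$
*Every supply curve with total reward $R$ satisfies $\beta(s)\le\beta^*(R)$, and $\beta(s_g)=\beta^*(R)$.*

The intuition is as follows. Under geometric rewards, the reward is proportional to the supply, and the chance of earning it is inversely proportional to the supply. The adversary's tokens can therefore grow no faster on a side chain than under always-match on the main chain. The honest party's tokens grow only on the main chain. The main chain thus keeps the larger supply, which means that it stays longer.

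### 3.1 Proof of Theorem 2

By (2), $a(1)=V(1+R)$ equals $1/2$ exactly when $\alpha=\beta^*(R)$. At that value $\Lambda(1,1)=0$ for every supply curve. Hence $\Phi_s(\beta^*)\le0$, and $\beta(s)\le\beta^*$.

Now take $s=s_g$ and $\alpha<\beta^*$, so that $a<1/2$ on $[0,1]$. Since $s'=Ls$, the definitions give
$$(\log a)'=L\Big(\frac1{1-a}-1\Big),\qquad(\log w_x)'=L\Big(\frac1{w_x}-1\Big).$$
The integrand in (3) is therefore an exact derivative. As $w_x(x)=a(x)$, for $x<y$ we get
$$\Lambda(x,y)=\frac{1}{L(y-x)}\log\frac{w_x(y)}{a(y)}.$$
As a function of the supply, $sw_x$ has slope $1$, while $sa$ has slope $a/(1-a)<1$. So $w_x(y)>a(y)$ and $\Lambda(x,y)>0$. The diagonal values are positive because $a<1/2$. By compactness $\Phi_{s_g}(\alpha)>0$, and so $\beta(s_g)\ge\beta^*$. ∎

### 3.2 Reward functions without a supply curve

Irregular reward functions cannot preserve an honest majority beyond $\beta^*$ either, as long as individual rewards are small. Consider the following *always-match* strategy for $\gamma=1$.

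The adversary keeps a private extension of the main chain. It appends a block to this extension whenever it is elected on the main chain. That block is valid, because adversarial blocks never decrease $v$. When $H$ creates a block at height $j$, the adversary matches with its own block of height $j$ if it has one. Otherwise it accepts the honest block. Let $M$ be the resulting chain.

**Lemma 1.** *Fix $R$ and $0<\alpha'<\alpha$, and let $\gamma=1$. Take any sequence of reward functions with total $R$ and $\max_n r(n)\to0$. Under always-match, with probability tending to one,*
$$v(M[n])\ge V_{\alpha'}(S(n))\qquad\text{for all }n<T.$$

(Proof in Appendix C.)

In particular, any $\alpha>\beta^*(R)$ ends with a majority of the stake. By [6, Lemma 1], the normalized variance under honest behavior is $1-\prod_n(1-r(n)^2/S(n)^2)$. So Lemma 1 covers every sequence of reward functions whose normalized variance tends to zero.

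## 4 Parameter Selection

In this section $\gamma=1$. We ask how much reward can be dispensed safely against a given adversary.

### 4.1 Geometric reward function

By Theorems 1 and 2, geometric rewards are secure at $\alpha<1/2$ whenever
$$R<2\alpha e^{1/\alpha-2}-1.$$
Every supply curve is broken when the reverse strict inequality holds. As $R\to\infty$, we have $\beta^*(R)=(1+o(1))/\log R$.

### 4.2 Constant and decreasing reward functions

**Theorem 3.** *As $R\to\infty$, $\beta(s_c)=(2+o(1))\log R/R$. For every $R$, every concave supply curve satisfies $\beta(s)\le\beta(s_c)$.*

*Proof.* For $s=s_c$ and $x<y$, put $b=a(x)$ and $g=s(y)/s(x)-1\le R$. Integrating $1/w_x-1$ gives
$$\Lambda(x,y)=\frac{(1-b)\log(1+g/b)}{g}-\frac1{y-x}\int_x^y\frac{a}{1-a}\,dz. \tag{4}$$

Let $\alpha=c\log R/R$ for a constant $c>0$. Then $\alpha L\to0$, so (2) gives $a=(1+o(1))\alpha$ uniformly on $[0,1]$. The first term of (4) decreases in $g$. At $g=R$, which is attained by $(x,y)=(0,1)$, it equals $(2+o(1))\log R/R$. Hence
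$$\Phi_{s_c}(\alpha)=(2-c+o(1))\frac{\log R}{R},$$
which proves the first claim.

Now let $s$ be concave. Given a window $[x,y]$ for $s_c$, choose a window for $s$ with the same initial and final supply. On both windows, the integrand of (3) is the same decreasing function of the supply. A concave curve lies above its chord, so its average lag is no larger. Thus $\Phi_s\le\Phi_{s_c}$. ∎

### 4.3 Comparison of reward functions

Suppose $a(1)\le1/2$, and apply (1) and (4) to the window $[0,1]$. This shows that constant rewards are broken if
$$(1+R)\,a(1)-\alpha>(1-\alpha)\log(1+R/\alpha).$$
Together with (2), this yields the example in the introduction and the following table.

| Adversarial stake | Geometric rewards are secure for | Constant rewards are broken at |
|---|---|---|
| $10\%$ | $R\le595$ | $R=32$ |
| $5\%$ | $R\le6.5\times10^6$ | $R=112$ |
| $1\%$ | $R\le7\times10^{40}$ | $R=1100$ |

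## 5 Weaker Adversaries

When $\gamma<1$, a small adversary must give up stake in order to slow the main chain. Under geometric rewards it can afford at most $T/L$ slots of delay in the whole run. A side chain loses more than that while it accelerates.

**Theorem 4.** *Let $\gamma<1$ and $\alpha<(1-\gamma)^2/6$. For every fixed $R>0$, the geometric curve is secure at $\alpha$.*

(Proof in Appendix D.)

Non-increasing rewards have no such protection.

**Theorem 5.** *Let $R\ge10^4$ and $20\log R/R\le\alpha<1$. For every $\gamma$, every concave supply curve is broken at $\alpha$. The attack never matches and never creates two adversarial blocks with the same slot.*

(Proof in Appendix E.)

By Theorems 1, 3 and 5, the stake tolerated by constant rewards is of order $\log R/R$ for every $\gamma$.

## 6 Discussion

Our attacks publish forks of depth proportional to $T$. Checkpoints that forbid such forks stop them. The results therefore measure how much a system must rely on such mechanisms under each reward function. The gaps in the table arise when the supply grows by a large factor. Since we take $T\to\infty$ first, we do not quantify how large $T$ must be for a given $R$.

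## 7 Conclusion

When rewards compound on side chains and the adversary wins ties, the most equitable reward function also has the highest security threshold among all supply curves. Non-increasing rewards are far from this optimum for large $R$.

Two questions remain open. The first is the exact threshold for $\gamma<1$, where we have only bounds and do not claim that geometric rewards are optimal. The second is the best reward function when the election randomness depends on the preceding block.

# Appendix

Throughout, $T\to\infty$ with all other parameters fixed. Error terms are uniform over strategies, heights and slots. "With high probability" means with probability $1-o(1)$. The *age* of a chain published in slot $t$ is $t$ minus the slot of its last honest block.

## A Two lemmas on the beacon

Let $k=\lceil\log^2T\rceil$. Let $\mathcal E$ be the event that
$$\big|\#\{t\in I:U_t\le p\}-p|I|\big|\le|I|(\log T)^{-1/3}$$
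for all $p\in[0,1]$ and all intervals $I\subseteq[1,T^2]$ of at least $k$ slots.

The empirical distribution function of $n$ independent samples deviates from the true one by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ [12]. A union bound shows that $\mathcal E$ holds with high probability. The honest share is at least $(1-\alpha)/(1+R)$ on every chain, so on $\mathcal E$ every run lasts $O(T)$ slots.

A *$(p^-,p^+]$-climber* is a counter that moves from height $j$ to $j+1$ in slot $t$ exactly when $p^-(j/T)<U_t\le p^+(j/T)$. We use two comparisons, both immediate by induction. A chain that grows from each length whenever the climber would never falls behind it. A chain that grows by one block, and only when the climber would, never gets ahead of it.

**Lemma 2.** *Let $0\le p^-<p^+\le1$ have bounded Lipschitz constants, with $p=p^+-p^-$ bounded away from zero. On $\mathcal E$, a climber started after any slot $t_0=O(T)$ goes from height $m$ to height $n\le T$ in*
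$$T\int_{m/T}^{n/T}\frac{dz}{p(z)}+o(1)(n-m)+O(k)$$
*slots.*

*Proof.* Cut the heights into pieces of length $k$. On each piece, $p^\pm$ vary by $o(1)$. The interval $I$ of slots spent on a full piece contains exactly $k$ moves. So $|I|\ge k$, and $\mathcal E$ gives $k=(p+o(1))|I|$. A final partial piece takes $O(k)$ slots. Summing over the pieces proves the claim. ∎

**Lemma 3.** *Fix $q<1/2$. With high probability, the following holds for every run in which all prefixes of adopted chains have $v\le q$. For every $t$, all chains that are main in or after slot $t$ have the same blocks with slots up to $t-O(k^2)$. In particular, $D=O(k^2)$.*

*Proof.* This is the pivot argument of [11, 13]. Call slot $t$ *good* if $U_t>q$, and *bad* otherwise. In every good slot $H$ extends the main chain, and adversarial blocks of adopted chains have bad slots. A slot is a *pivot* if every interval in $[1,T^2]$ containing it has more good slots than bad ones.

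The honest block of a pivot $t^*$ lies in every chain adopted after its creation. To see this, let $C$ be the first exception. Its last honest block has some height $m$ and a slot $t_0<t^*$. Let $t_1\ge t^*$ be the last slot whose beacon value is known when $C$ is adopted. Then $|C|-m$ is at most the number of bad slots in $(t_0,t_1]$. Since $C$ is no shorter than the main chain, $|C|-m$ is also at least the number of good slots there. This contradicts the definition of a pivot.

Now take a window of $2k+1$ slots. Suppose its center is good and that, reading outward on either side, bad slots never outnumber good ones. By gambler's ruin, this has probability at least $(1-q)\big(\frac{1-2q}{1-q}\big)^2$. On $\mathcal E$, such a center is a pivot. Disjoint windows are independent, so with high probability every $k(2k+1)$ consecutive slots in $[1,T^2]$ contain a pivot. A chain has at most one block per slot, and the lemma follows. ∎

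## B Proof of Theorem 1, part 1

Fix $\alpha'\in(\alpha,\beta(s))$. In this section, $a$ and $w_x$ are the curves started from $\alpha'$. Put $\eta=\Phi_s(\alpha')>0$. Since $\Lambda(1,1)>0$, we have $a(1)<1/2$.

Call a chain $C$ *tame* if $v(C[j])\le a(j/T)$ for all $j\le|C|$. We claim that, on $\mathcal E$ and for large $T$, every adopted chain is tame, and every chain adopted through publication has age at most some $K=O(k)$. Lemma 3 with $q=a(1)$ then finishes the proof.

We use induction on the order of adoption. Genesis is tame. An honest block preserves tameness, because it does not increase $v$ and $a$ is non-decreasing. So let $C$ be published and adopted in slot $t$, and assume the claim for all earlier adoptions.

**Step 1: growth of the main chain.** Take an honest block with height $m$ and slot $t_0$. If $t_0\le t_1\le t$, $m\le n\le T$ and $h_{t_1-1}\le n$, then
$$t_1-t_0\le T\int_{m/T}^{n/T}\frac{dz}{1-a(z)}+o(1)(n-m)+O(k). \tag{5}$$
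Indeed, the main chain is tame before slot $t$. It therefore never falls behind the $(a,1]$-climber started at height $m$ after slot $t_0$. That climber has not reached height $\min\{n+1,T\}$ by slot $t_1-1$, and Lemma 2 gives (5).

**Step 2: the age of $C$.** Let $n=|C|$, and let the last honest block of $C$ have height $m$ and slot $t_0$. The chain $C[m]$ was adopted earlier, so it is tame. Hence $v(C[j])\le w_{m/T}(j/T)$ for $m\le j\le n$, and $C$ cannot get ahead of the $(0,w_{m/T}]$-climber. By Lemma 2,
$$t-t_0\ge T\int_{m/T}^{n/T}\frac{dz}{w_{m/T}(z)}-o(1)(n-m)-O(k).$$
Comparing this with (5) for $t_1=t$ gives $(\eta-o(1))(n-m)\le O(k)$. So $n-m=O(k)$, and then (5) gives $t-t_0=O(k)$. The constants here do not depend on $K$, and we take this bound as the definition of $K$.

Each maximal run of adversarial blocks in $C$ ends either $C$ itself or a chain that $H$ extended. In both cases it ends a chain adopted through publication, so the run has at most $K$ blocks.

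**Step 3: $C$ is tame.** Assume $v(C[j])\le a(j/T)$ for all $j<n$, where now $n\le|C|$ is arbitrary. We prove the same for $j=n$.

Cut the heights $1,\ldots,n$ into pieces of length $k^2$. Consider a full piece $(n_1,n_2]$ and put $p=a(n_2/T)$. Let $t_0$ be the slot of the last honest block of $C$ at height at most $n_1$. Let $t_1$ be the slot of the first honest block of $C$ above $n_2$, or $t_1=t$ if there is none.

By Step 2, the block with slot $t_0$ has height at least $n_1-K$, and $h_{t_1-1}\le n_2+K$. Since $K=o(k^2)$, inequality (5) gives
$$t_1-t_0\le(1+o(1))\frac{k^2}{1-p}.$$
The adversarial blocks of the piece use distinct slots in $(t_0,t_1]$, each with beacon value at most $p$. On $\mathcal E$, they therefore make up at most a fraction $p/(1-p)+o(1)$ of the piece.

On all but $O(1)$ pieces, every reward equals $(s'(n_2/T)+o(1))/T$. The exceptional pieces and the final partial piece carry total reward $o(1)$. By (1), the adversary's stake on $C[n]$ is at most
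$$\alpha+\int_0^{n/T}\frac{a(z)}{1-a(z)}s'(z)\,dz+o(1)=a(n/T)S(n)-(\alpha'-\alpha)+o(1).$$
For large $T$ this is below $a(n/T)S(n)$, which completes both inductions. ∎

## C Proofs of Lemma 1 and Theorem 1, part 2

**Proof of Lemma 1.** Write $V=V_{\alpha'}$. Let $G_j$ be the number of slots that $A$ wins on $M[j-1]$ before $H$ extends it. Given the past, $\mathbb P(G_j\ge i)=v(M[j-1])^i$. Each height uses up at most one withheld block. So block $j$ of $M$ is adversarial whenever
$$G_{j-i+1}+\dots+G_j\ge i\quad\text{for some }1\le i\le j. \tag{6}$$

Suppose first that the variables are independent and geometric with a common parameter $p$. Let $f_d(p)$ be the probability that (6) holds for some $i\le d$, where $j\ge d$. This is the probability that a $\pm1$ walk with up-probability $p$ reaches $+1$ before its $d$th down-step. By gambler's ruin, $f_d$ increases to $f$. By Dini's theorem, the convergence is uniform on $[0,V(1+R)]$. Fix $0<\epsilon<(\alpha-\alpha')/R$, and fix $d$ with $f_d\ge f-\epsilon$ on this interval.

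Let $p_j=V(S(j-1))$. By inverse-transform sampling, there are independent geometric variables $G_j'$ with parameters $p_j$ such that $G_j\ge G'_j$ whenever $v(M[j-1])\ge p_j$. Let $I_j$ indicate that (6) holds for the primed variables with some $i\le d$. Since $p_j$ is non-decreasing, $\mathbb EI_j\ge f(V(S(j-d)))-\epsilon$ for $j\ge d$.

Within each residue class modulo $d$, the $I_j$ are independent. Also $\sum_jr(j)^2\le R\max_j r(j)\to0$. Apply Kolmogorov's maximal inequality to each class. With high probability, for all $n<T$,
$$\sum_{j\le n}r(j)I_j\ge\int_1^{S(n)}f(V(\sigma))\,d\sigma-\epsilon R-o(1)\ge S(n)V(S(n))-\alpha.$$

Suppose the claimed bound holds at all heights below $n$. Then every block $j\le n$ with $I_j=1$ is adversarial, so the display gives the bound at height $n$. Induction on $n$ finishes the proof. ∎

**Proof of Theorem 1, part 2.** Fix $\alpha'\in(\beta(s),\alpha)$, and let $a$ and $w_x$ be the curves started from $\alpha'$. Since $\Phi_s(\alpha')<0$, continuity gives $x<y'<y<1$ with
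$$\int_x^{y}\frac{dz}{w_x(z)}<\int_x^{y'}\frac{dz}{1-a(z)}. \tag{7}$$

The adversary plays always-match. Let $m=\lfloor xT\rfloor$, and let $t_0$ be the slot in which the main chain reaches length $m+1$. The adversary also grows a side chain on $M[m]$, using every slot after $t_0$ in which it is elected on that chain. The first new block has a slot later than $t_0$, so it is not in $M$.

Work on $\mathcal E$ and on the event of Lemma 1. The side chain never falls behind the $(0,w_{m/T}]$-climber, and the main chain never gets ahead of the $(a,1]$-climber. By Lemma 2 and (7), the side chain has length at least $\lfloor yT\rfloor$ when the main chain reaches length $\lfloor y'T\rfloor$. The adversary then overrides, and $D\ge\lfloor y'T\rfloor-m$. ∎

## D Proof of Theorem 4

Put $q=(1-\gamma)^2/6$, $\delta=T^{-1/2}$ and $v_t=v(B_t)$. Good and bad slots are defined from $q$ as in Lemma 3. We toss the tie coin in every slot, whether or not it is used.

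Under geometric rewards, $\rho=r(n)/S(n)=1-e^{-L/T}$ does not depend on $n$. On every chain,
$$v(C[n])-v(C[n-1])=\rho\big(\mathbf 1\{\text{block }n\text{ is adversarial}\}-v(C[n-1])\big). \tag{8}$$

**Step 1: a restricted run.** Call slot $t$ *marked* if $U_t\le v_{t-1}+\delta$. A chain published in slot $t$ is *regular* if all of the following hold:

- (i) its age is at most $k$;
- (ii) all its prefixes have $v\le q-\delta$;
- (iii) all its adversarial blocks have marked slots;
- (iv) if it is offered as a match, it has $v\le v_{t-1}+\delta$.

Given a strategy, its *restricted run* follows it until it is about to publish an irregular chain, and publishes nothing from then on. Steps 1–3 concern this run. In it, marked slots are bad, and $H$ extends the main chain in every unmarked slot.

We work on $\mathcal E$ and on the event of Lemma 3, which applies by (ii). By (8), one block changes $v$ by at most $\rho$. Since $k^2\rho=o(\delta)$, Lemma 3 gives the following fact.

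> **(∗)** Let $C'$ consist of a chain that was main during slot $t_0$, followed by at most $k$ blocks. If $|t'-t_0|\le k+1$, then $|v(C')-v_{t'}|\le\delta$.

In particular, consider a block with slot $t'$ in an adopted chain. The chain it extends has $v$ within $\delta$ of $v_{t'-1}$. For an honest block this is immediate from (∗). For an adversarial block, first apply (i) to the earliest adopted chain containing it.

**Step 2: stalling wastes slots.** A *stall* is a slot $t$ with $h_t=h_{t-1}$. Every stall is marked. Let $N_t$ be the number of stalls up to slot $t$. Define
$$Y_0=0,\qquad Y_t=\max\{Y_{t-1}+\mathbf 1\{t\text{ is marked}\},\,h_t\},\qquad\ell_t=Y_t-h_t.$$
By (iii) and induction along the chain, a block with slot $t$ in an adopted chain has height at most $Y_t$.

The lead $\ell_t$ rises by one at each stall and never rises otherwise. It falls in every unmarked slot with $\ell_{t-1}>0$, so there are at most $N_t$ such slots up to $t$. Each slot is marked with conditional probability at most $q$. By Azuma's inequality, the number of marked slots that begin with a positive lead is therefore at most $\frac q{1-q}N_t+o(T)$. This bound and those below hold for all $t$ simultaneously, with high probability.

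Call a stall $t$ *fresh* if $\ell_{t-1}=0$. It follows that the number of fresh stalls up to $t$ is at least
$$\frac{1-2q}{1-q}N_t-o(T). \tag{9}$$

Let $F_t$ be the event that:

- slots $t+1$ and $t+2$ are good;
- the tie coins of both slots go against the adversary; and
- for every $j\le k$, bad slots do not outnumber good ones among $t+3,\ldots,t+2+j$.

This event is independent of the history up to slot $t$. By gambler's ruin, $\mathbb P(F_t)\ge(1-\gamma)^2(1-q)(1-2q)$.

Suppose $t$ is a fresh stall and $F_t$ holds. We claim that $t$ is *wasted*, meaning that no adopted chain ever contains a block with slot $t$. Otherwise, let $C$ be the first that does. It is adopted after slot $t$, and the block has height at most $Y_t=h_t+1$. All later blocks of $C$ are adversarial, so they have bad slots.

In slots $t+1$ and $t+2$, matches fail and $C$ is too short to override. The main chain then has length at least $h_t+2$. It stays strictly longer than $C$ for the next $k$ slots by $F_t$, and afterwards by $\mathcal E$. This proves the claim.

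The variables $\mathbf 1\{t\text{ is a fresh stall}\}(\mathbf 1_{F_t}-\mathbb P(F_t))$ are bounded martingale differences along each residue class modulo $k+2$. By Azuma's inequality, all partial sums of these variables are $o(T)$. Combining this with (9), the number of wasted stalls up to $t$ is at least
$$(1-\gamma)^2(1-2q)^2N_t-o(T)\ge2qN_t-o(T). \tag{10}$$
Here we used $(1-\gamma)^2=6q$ and $q\le1/6$.

**Step 3: stalling costs stake.** By Azuma's inequality, there are $\sum_{t'\le t}v_{t'-1}+o(T)$ marked slots up to $t$. By (10), the number of adversarial blocks in $B_t$ is at most
$$\sum_{t'\le t}v_{t'-1}-2qN_t+o(T).$$

The chain $B_t$ omits $t-h_t\le N_t$ of the first $t$ slots. By the consequence of (∗) noted in Step 1,
$$\sum_{n\le h_t}v(B_t[n-1])\ge\sum_{t'\le t}v_{t'-1}-qN_t-o(T).$$

Summing (8) along $B_t$ gives $0\le v_t\le\alpha-\rho qN_t+o(1)$. Since $\alpha<q$ and $\rho=(1+o(1))L/T$, for large $T$ and all $t$ we obtain
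$$v_t\le\alpha+o(1),\qquad N_t\le T/L. \tag{11}$$

**Step 4: the restriction is never triggered.** Suppose the original strategy first publishes an irregular chain $C$ in slot $t$. Let $n=|C|\ge h_{t-1}$, and let the last honest block of $C$ have height $m$ and slot $t_0$. Since $v(C[m])\le q$, for $m\le j\le n$ we have
$$v(C[j])\le w(j/T),\qquad\text{where } w(z)=1-(1-q)e^{-L(z-m/T)}.$$

Suppose $w(n/T)>1/2$. Since $(\log w)'=L(1/w-1)$, Lemma 2 gives
$$t-t_0\ge n-m+\frac TL\log\frac{w(n/T)}{q}-o(T)\ge n-m+\frac TL\log3-o(T).$$
But (11) gives $n-m\ge h_{t-1}-h_{t_0}\ge t-1-t_0-T/L$. As $\log3>1$, this is a contradiction.

So $w(n/T)\le1/2$. Then $n-m$ is at most the number of slots in $(t_0,t]$ with beacon value at most $1/2$. It is also at least the number of good slots in $(t_0,t-1]$. Since $1-q>1/2$, the event $\mathcal E$ forces $t-t_0\le k$. This is (i).

Now (∗) applies to every $C[j]$ with $m\le j\le n$. It gives (iii) for the blocks above height $m$, and it gives (iv). Together with (11), it gives (ii) for these prefixes. The chain $C[m]$ satisfies (ii) and (iii) because it was adopted earlier. So $C$ is regular, a contradiction.

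With high probability, the original and restricted runs therefore coincide. Lemma 3 gives $D=O(k^2)$. ∎

## E Proof of Theorem 5

Put $\lambda=\log R/R$, $\theta=19\lambda$, $\xi=e^{-2}$ and $n_0=\lceil\xi T\rceil$. The hypotheses give
$$\theta\le0.018,\qquad 2/R\le0.22\lambda,\qquad\alpha-\theta\ge\lambda.$$
The adversary grows one side chain from genesis. Its share on that chain at height $zT$ is $w(z)=1-(1-\alpha)/s(z)$. It acts in two phases.

- **Until the main chain has length $n_0$.** If $U_t\le\theta$ and it is elected on the main chain, it proposes there at once. If $U_t>\theta$ and it is elected on the side chain, it extends the side chain.
- **Afterwards.** It never proposes on the main chain, and it extends the side chain whenever it can.

No slot is used twice, and the two chains share only genesis. If the side chain is the longer one at the end of the first phase, the adversary overrides and $D\ge n_0$. Assume this does not happen.

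**The main chain.** In the first phase, as long as $v\ge\theta$, each new block is adversarial with conditional probability $\theta/(\theta+1-v)\ge\theta$. Each reward is $O(1/T)$. Apply Azuma's inequality, stopped when $v$ first falls below $\theta$. With high probability, the adversary's stake at every height $n\le n_0$ is at least
$$\alpha+\theta(S(n)-1)-o(1)\ge\theta S(n).$$

By concavity, $s(z)/z$ is non-increasing. So the adversary's share at height $zT\ge n_0$ is at least $\theta\xi/z$. The first phase lasts at least $n_0$ slots. By Lemma 2, for fixed $y\in(\xi,1)$, the main chain needs at least
$$T\big(y+\theta\xi\log(y/\xi)-o(1)\big)$$
slots to reach length $\lfloor yT\rfloor$. Since $2\theta\xi>5.1\lambda$, we can fix $y<1$ for which this exceeds $(1+5\lambda)T$.

**The side chain.** Concavity gives $s(z)\ge1+Rz$. Hence
$$\frac1{w-\theta}\le\frac1{1-\theta}\Big(1+\frac{1-\theta}{\lambda+(1-\theta)Rz}\Big),\qquad\frac1w\le1+\frac1{Rz}.$$
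Compare the side chain with the $(\theta,w]$-climber up to height $n_0+1$, and with the $(0,w]$-climber from there on. By Lemma 2, it reaches length $T$ within $(\tau+o(1))T$ slots, where
$$\tau=\int_0^\xi\frac{dz}{w-\theta}+\int_\xi^1\frac{dz}{w}\le\frac{\xi+2\lambda}{1-\theta}+1-\xi+\frac2R=1+\frac{\theta\xi+2\lambda}{1-\theta}+\frac2R<1+4.9\lambda.$$
Here we used $\log(1+R\xi/\lambda)\le2\log R$.

With high probability, the side chain is therefore complete when the main chain reaches length $\lfloor yT\rfloor$. The adversary then overrides, and $D\ge\lfloor yT\rfloor$. ∎
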